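# A square-root law for Lipschitz constants of multiagent systems under kernel mean embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mean embeddings yield mean field limits for discrete-time multiagent systems that are Lipschitz in a maximum mean discrepancy, uniformly in the number $M$ of agents. We determine how small this Lipschitz constant can be made by choosing the kernel. Consider the Gaussian Hegselmann–Krause model on the unit ball of $\mathbb R^d$, $d\ge2$, with bandwidth below one and step size $h\le1$ bounded away from zero. For large $M$, the optimum over all bounded measurable characteristic kernels has order $\min\{\sqrt M,(1-h)^{-(d-1)/2}\}$, even if the kernel depends on $M$. A Matérn kernel attains this order. The exponent $1/2$ is the worst possible on the ball: twice continuously differentiable interaction laws have constant $O(\sqrt M)$, and uniformly Wasserstein-Lipschitz systems have constant $O(\sqrt{M\log M})$ for an $M$-dependent kernel.

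## I. Introduction

A mean field limit replaces a large multiagent system by a dynamical system on probability measures. In discrete time, Fiedler, Herty and Trimpe [1] obtain such limits by embedding the measures in a reproducing kernel Hilbert space (RKHS). They also obtain convergence of costs and a relaxed dynamic programming principle. Their central hypothesis is that the transition maps are Lipschitz in the maximum mean discrepancy (MMD) of some characteristic kernel, with a constant independent of the number $M$ of agents.

Classical mean field theory uses the analogous estimate in the Wasserstein distance [2]. Since the kernel in [1] is free, one may hope that a good choice converts the classical estimate into the new one at little cost, at least for very regular systems. Here we compute this cost.

Our test case is the real-analytic consensus model
$$
x_i^+=(1-h)x_i+h\,\frac{\sum_{j=1}^M e^{-\beta|x_i-x_j|^2/2}\,x_j}{\sum_{j=1}^M e^{-\beta|x_i-x_j|^2/2}},\qquad 0<h\le 1,\tag{1}
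$$
on the unit ball of $\mathbb R^d$. It is the Hegselmann–Krause model with Gaussian weights [3], [4], also known as blurring mean shift [5] and as normalized Gaussian attention. Its Wasserstein stability is well understood [6].

Our main result (Section III) concerns $d\ge2$, $\beta>1$, $h\ge h_0>0$ and large $M$. In this range, *every* bounded measurable characteristic kernel gives (1) a Lipschitz constant of at least
$$
c\min\{\sqrt M,\,(1-h)^{-(d-1)/2}\}.
$$
No continuity or invariance of the kernel is assumed, and $c$ does not depend on the kernel. For a fixed kernel and $h<1$, the lower limit of the constants as $M\to\infty$ is at least $(1-h)^{-(d-1)/2}$, which is exponential in the dimension.

Section IV gives a matching upper bound. It also shows that bounded constants are possible if $d=1$ or $\beta<1$. Finally, no uniformly Wasserstein-Lipschitz system on the ball is worse than (1) with $h=1$ by more than a factor $O(\sqrt{\log M})$.

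To our knowledge, no lower bound valid for all kernels has been published for the constant in [1]. The closest results concern composition operators, which correspond to agents that do not interact. On Gaussian RKHSs, boundedness forces affine dynamics, cf. [7]. Ishikawa [8] shows, under a nondegeneracy condition, that boundedness on a space of smooth functions excludes expanding periodic points. We borrow his idea of examining eigenvalues on jets. In the positive direction, Sobolev RKHSs are invariant under nondegenerate smooth maps [9], and MMD stability estimates hold for certain particle flows [10].

Hilbert space obstructions to embedding prescribed function classes in an RKHS appear in [11]. Comparisons of MMD with Wasserstein distances appear in [12]. Our upper bounds adapt Whitney's extension method [13] and the random grids of [14], [15].

## II. Preliminaries

*Measures.* Let $X$ be the closed unit ball of $\mathbb R^d$. We write $\mathcal P(X)$ for its Borel probability measures, $\mathcal E_M(X)$ for the empirical measures of $M$ agents, and $W_1$ for the 1-Wasserstein distance. For a finite signed measure $\sigma$, let $\hat\sigma(\xi)=\int e^{i\xi\cdot x}d\sigma(x)$. Its image under a map $T$ is $T_\#\sigma$, and its image under $x\mapsto\lambda x$ is $\sigma_\lambda$.

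*Kernels.* Call a kernel $k$ on $X$ *admissible* if it is bounded, Borel measurable and characteristic. This includes all kernels allowed in the results of [1]. With the feature map $\Phi(x)=k(\cdot,x)\in H_k$, the MMD is
$$
\gamma_k(\mu,\nu)=\Big\|\int\Phi\,d(\mu-\nu)\Big\|_k=\sup_{\|g\|_k\le1}\int g\,d(\mu-\nu).
$$
For a transition map $f:\mathcal E_M(X)\to\mathcal E_M(X)$, put
$$
L_M(k)=\sup_{\mu\ne\nu\in\mathcal E_M(X)}\frac{\gamma_k(f(\mu),f(\nu))}{\gamma_k(\mu,\nu)}.
$$

*Sobolev spaces.* We write $\mathcal F$ for the unitary Fourier transform and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The spaces $H^t=H^t(\mathbb R^d)$ may consist of Hilbert-valued functions. Recall that $H^t\subset C^m$ if $t>m+d/2$. Compactly supported $\alpha$-Hölder functions lie in $H^t$ for $t<\alpha$.

The Matérn kernel
$$
k_*(x,y)=(1+|x-y|)e^{-|x-y|}
$$
is admissible. Its RKHS on $\mathbb R^d$ is $H^\ell$ with $\ell=(d+3)/2$ [16], and $H^\ell\subset C^{1,1/2}$. We denote its MMD by $\gamma_*$.

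*The consensus model.* Put $\epsilon=1-h$, $\psi(x)=e^{-\beta|x|^2/2}$, $Z_\mu=\psi*\mu$, and
$$
Y_\mu(x)=\frac{\int\psi(x-y)\,y\,d\mu(y)}{Z_\mu(x)},\qquad T_\mu(x)=\epsilon x+hY_\mu(x).
$$
Then (1) is the restriction of $f(\mu)=(T_\mu)_\#\mu$ to $\mathcal E_M(X)$. The map $f$ commutes with rigid motions and does not enlarge the convex hull of the support. Since $Z_\mu\ge e^{-2\beta}$ on $X$, it is $W_1$-Lipschitz on $\mathcal P(X)$.

## III. A Lower Bound for All Kernels

**Theorem 3.1.** *Let $d\ge2$, $\beta>1$ and $h_0\in(0,1]$. There are $c>0$ and $M_0$, depending only on $d,\beta,h_0$, such that model (1) satisfies*
$$
L_M(k)\ge c\min\{\sqrt M,\,(1-h)^{-(d-1)/2}\}\tag{2}
$$
*for all $h\in[h_0,1]$, all $M\ge M_0$ and all admissible $k$. For $h=1$ the minimum is $\sqrt M$. Moreover, for fixed admissible $k$ and $h\in(0,1)$,*
$$
\liminf_{M\to\infty}L_M(k)\ge(1-h)^{-(d-1)/2}.\tag{3}
$$

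**Remark 3.2.** In this setting with $h=1$, the Lipschitz hypothesis of [1, Sec. III-A] fails along every subsequence, for every admissible kernel. For continuous kernels its conclusion fails too. Indeed, a $\gamma_k$-Lipschitz subsequential mean field limit would equal $f$, by weak continuity and density of empirical measures. It would therefore bound $L_M(k)$.

The proof has three parts. A constant below $\sqrt M$ forces the feature map to have positive but finite smoothness. Such a kernel can then be replaced by a homogeneous Sobolev norm. For that norm, we place $n$ perturbations far apart, so that they have joint size of order $\sqrt n$. The dynamics stacks them into one perturbation of size of order $n$.

Throughout this section, $c,C>0$ and the meaning of "large $M$" depend only on $d,\beta,h_0$. We take $M$ large and assume, as we may, that
$$
L:=L_M(k)\le\sqrt M.\tag{4}
$$

### A. Setup

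Identify the axis $\mathbb Re_1$ with $\mathbb R$. For $p,r\in(0,1)$, let
$$
\mu_{p,r}=(1-p)\delta_0+\tfrac p2(\delta_r+\delta_{-r}).
$$
Then $Y_{\mu_{p,r}}(x)=Y_{p,r}(x_1)e_1$, where
$$
Y_{p,r}(t)=\frac{r\sinh(\beta rt)}{b+\cosh(\beta rt)},\qquad b=\frac{1-p}{p\,\psi(r)}.
$$
Its slope at zero is $\varrho(p,r)=\beta r^2/(1+b)$.

Since $\beta>1$, we can fix $q\in(0,1)$ and a nondegenerate compact interval $J\subset(0,1)$ with $\varrho(q,z)>1$ for $z\in J$. Let $q_M$ be a point of $\frac2M\mathbb Z$ nearest to $q$. Then $\mu_{q_M,z}\in\mathcal E_M(X)$.

**Lemma 3.3.** *Under (4), $\Phi$ is $\frac13$-Hölder on compact subsets of the interior of $X$.*

*Proof.* For $0<t\le1-|x|$, put $\omega_x(t)=\sup_{|v|\le t}\|\Phi(x+v)-\Phi(x)\|_k$. Compare the equilibrium $\delta_x$ with $\frac{M-1}M\delta_x+\frac1M\delta_{x+v}$. The latter is mapped to $\frac{M-1}M\delta_{x+\theta v}+\frac1M\delta_{x+\theta'v}$, where $\theta'\in[0,1]$ and
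$$
\theta=\frac{h\psi(v)}{M-1+\psi(v)}\ge\frac{c_0}M,\qquad c_0=h_0e^{-\beta/2}.
$$
Hence $(M-1)\|\Phi(x+\theta v)-\Phi(x)\|_k\le(L+1)\,\omega_x(|v|)$.

As $v$ ranges over the ball of radius $t$, the points $\theta v$ cover the ball of radius $c_0t/M$. For large $M$ this gives
$$
\omega_x(c_0t/M)\le\frac{\sqrt M+1}{M-1}\,\omega_x(t)\le(c_0/M)^{1/3}\omega_x(t).
$$
Now iterate and use that $\Phi$ is bounded. ∎

### B. Excluding smooth kernels

**Lemma 3.4.** *Under (4), $\Phi$ is not of class $C^m$ in any neighborhood of $0$, where $m=\lfloor M^{1/4}\rfloor$.*

An expanding fixed point amplifies high derivatives, as in [8]. In our setting, however, perturbing agents near the fixed point also moves all other agents. We cancel this reaction exactly by combining the linearizations at several configurations.

*Proof.* Suppose that $\Phi$ is $C^m$ near $0$. Call $\mu\in\mathcal E_M(X)$ a *test configuration* if it is supported in $(-1,1)$, is symmetric, and has at least $m$ agents at $0$. Write $\rho_\mu=T_\mu'(0)\in[0,\beta]$ for the derivative along the axis. Let $\mathcal J$ be the span of the functionals $g\mapsto g^{(j)}(0)$, $1\le j\le m$.

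*Step 1: Linearization.* For a measure $\mu$ on the axis and smooth $g$, define
$$
(\mathcal A_\mu g)(t)=g(T_\mu t)+h\int g'(T_\mu z)\frac{\psi(t-z)\,(t-Y_\mu(z))}{Z_\mu(z)}\,d\mu(z).
$$
By the chain rule, the derivative of $\int g\,df(\mu)$ with respect to the position $x_i$ of one agent is $\frac1M(\mathcal A_\mu g)'(x_i)$.

Let $\Phi_a(t)=\Phi(a+te_1)$. Let $\chi$ be a smooth probability density supported sufficiently close to $0$, and put $G=\int\chi(a)\Phi_a\,da$. This function is smooth. We claim that, for each test configuration $\mu$ and $v\in\mathcal J$,
$$
\|v(\mathcal A_\mu G)\|_k\le L\int\chi(a)\,\|v(\Phi_a)\|_k\,da.\tag{5}
$$

To see this, move $m$ central agents to $\lambda,2\lambda,\dots,m\lambda$, and call the result $\mu^\lambda$. Give these agents velocities $c_1,\dots,c_m$. Apply the Lipschitz inequality to the translates by $a$, average against $\chi$, and differentiate. This yields
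$$
\Big\|\sum_ic_i(\mathcal A_{\mu^\lambda}G)'(i\lambda)\Big\|_k\le L\int\chi(a)\Big\|\sum_ic_i\Phi_a'(i\lambda)\Big\|_k\,da.
$$
Using difference quotients, choose $c_i=c_i(\lambda)$ so that $\sum_ic_ig'(i\lambda)\to v(g)$ for every $g$ that is $C^m$ near $0$. These functionals are uniformly bounded on $C^m$, and $\mathcal A_{\mu^\lambda}G\to\mathcal A_\mu G$ in $C^m$ near $0$. Letting $\lambda\to0$ proves (5).

Separating the atoms of $\mu$, we can write
$$
v(\mathcal A_\mu g)=(B_\mu v)(g)+\sum_{z>0}a_\mu(z)\,R_{z,T_\mu z}(v,g).\tag{6}
$$
Here $B_\mu:\mathcal J\to\mathcal J$ is triangular, with last diagonal entry $\rho_\mu^m$. The weight $a_\mu(z)=\mu\{z\}\psi(z)/Z_\mu(z)$ is comparable to $\mu\{z\}$, and
$$
R_{z,w}(v,g)=\sum_\pm g'(\pm w)\;v\Big(t\mapsto\psi(t)e^{\pm\beta zt}\big(ht\mp(w-\epsilon z)\big)\Big).
$$
For fixed $w$, this is a polynomial in $z$ of degree at most $m+1$.

*Step 2: Matching an inner pair.* With $u=\beta rt$ and $t>0$, we have
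$$
\frac1{Y_{p,r}(t)}=\frac1{\varrho(p,r)\,t}\,\frac u{\sinh u}+\beta t\,\frac{\tanh(u/2)}u.
$$
Both functions of $u$ decrease strictly. Therefore
$$
0<z<r,\quad Y_{p,r}(z)=Y_{q,z}(z)\quad\Longrightarrow\quad\varrho(p,r)<\varrho(q,z).\tag{7}
$$

Fix $r\in(\max J,1)$ and put $F_p(z)=Y_{p,r}(z)-Y_{q,z}(z)$. For $z\in J$, the value $Y_{p,r}(z)$ increases strictly with $p$, from $0$ to $r\tanh(\beta rz)>Y_{q,z}(z)$. So $F_p(z)=0$ for exactly one $p=p(z)$.

The function $p(z)$ is not constant on $J$, because each $F_p$ is analytic on $\mathbb R$ with $F_p'(0)=\varrho(p,r)>0$. Fix $p$ strictly between two of its values. Then $F_p$ takes both signs on $J$. By (7) and compactness, there is $c_1>0$ such that
$$
\varrho(q,z)\ge\max\{1,\varrho(p,r)\}+3c_1
$$
at all zeros of $F_p$ in $J$.

Round $p$ to $p_M\in\frac2M\mathbb Z$. Let $\nu^z$ arise from $\mu_{p_M,r}$ by moving two central agents to $\pm z$. Then $\|Y_{\nu^z}-Y_{p,r}\|_{C^1[-1,1]}\le C/M$. By the intermediate value theorem, for large $M$ there is $z_M\in J$ such that
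$$
\nu=\nu^{z_M},\qquad\nu'=\mu_{q_M,z_M}
$$
satisfy $T_\nu z_M=T_{\nu'}z_M$. The points $z_M$ approach the zero set of $F_p$, so for large $M$,
$$
Y_{\nu'}'(0)\ge\max\{1,\varrho(p,r)\}+2c_1,\qquad Y_\nu'(0)\le\varrho(p,r)+c_1.\tag{8}
$$

*Step 3: Matching the outer pair.* Let $w=T_\nu r$. In the configuration $\mu_{y,z}$, the cluster at $z$ moves to
$$
W(y,z)=\epsilon z+h\,\frac{yz\,(1-\psi(2z))}{2(1-y)\psi(z)+y(1+\psi(2z))}.
$$
Near $(p,r)$, both partial derivatives of $W$ lie between two positive constants, uniformly in $h$. Also $|w-W(p,r)|\le C/M$.

Hence, on a small fixed closed interval $J'$ centered at $r$, the equation $W(y(z),z)=w$ defines a function with $-C\le y'\le-c$ and $|y(r)-p|\le C/M$. The finite set
$$
S=\{z\in J':y(z)\in\tfrac2M\mathbb Z\}
$$
is therefore $C/M$-dense in $J'$. For $z\in S$, the measure $\mu_z=\mu_{y(z),z}$ is a test configuration with $T_{\mu_z}z=w$. We choose $J'$ so small that
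$$
Y_{\mu_z}'(0)\le\varrho(p,r)+c_1.\tag{9}
$$

Markov's inequality [17] states that $\|P'\|_\infty\le2(m+1)^2|J'|^{-1}\|P\|_\infty$ on $J'$ for polynomials of degree at most $m+1$. Since $m^2\le\sqrt M$, it gives $\max_{J'}|P|\le2\max_S|P|$ for large $M$. By Hahn–Banach, there are coefficients with $\sum_S|c_z|\le2$ and $P(r)=\sum_Sc_zP(z)$ for all such $P$. In particular,
$$
R_{r,w}=\sum_{z\in S}c_zR_{z,w}.
$$

*Step 4: Cancellation.* Put
$$
\alpha'=\frac{a_\nu(z_M)}{a_{\nu'}(z_M)},\qquad\alpha_z=c_z\frac{a_\nu(r)}{a_{\mu_z}(z)}.
$$
Then $c/M\le\alpha'\le C/M$ and $\sum_S|\alpha_z|\le C$. In the combination $\mathcal A_\nu-\alpha'\mathcal A_{\nu'}-\sum_S\alpha_z\mathcal A_{\mu_z}$, all terms $R$ in (6) cancel. What remains is the triangular map
$$
B=B_\nu-\alpha'B_{\nu'}-\sum_S\alpha_zB_{\mu_z}.
$$
Apply (5) to these finitely many configurations and let $\chi$ concentrate at $a$. For all small $a$ and all $v\in\mathcal J$, we obtain
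$$
\|(Bv)(\Phi_a)\|_k\le CL\,\|v(\Phi_a)\|_k.\tag{10}
$$

By (8) and (9), $\rho_{\nu'}\ge\vartheta\max\{1,\rho_\nu,\rho_{\mu_z}\}$ for all $z\in S$, where $\vartheta=1+h_0c_1/\beta$. Thus the last diagonal entry of $B$ has modulus at least
$$
\rho_{\nu'}^m\big(c/M-C\vartheta^{-m}\big).
$$
For large $M$, this exceeds the constant $CL\le C\sqrt M$ in (10). A corresponding real eigenvector $v\ne0$ therefore satisfies $v(\Phi_a)=0$ for all small $a$.

Write $v(g)=\sum_jv_jg^{(j)}(0)$, and let $\phi=\sum_jv_j(-\partial_1)^j\chi$ with $\chi$ as in Step 1. This function has integral zero, and its Fourier transform shows that it is nonzero. Integration by parts gives $\int\phi\,\Phi=0$. The normalized positive and negative parts of $\phi$ are then distinct probability measures with the same embedding. This contradicts the assumption that $k$ is characteristic. ∎

### C. Reduction to a homogeneous norm

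Fix $z_0\in J$ and let $\mu=\mu_{q_M,z_0}$. This configuration has $M'\ge cM$ agents at the origin. Moreover, $T_\mu(0)=0$ and
$$
A:=DT_\mu(0)=\operatorname{diag}(\rho,\epsilon,\dots,\epsilon),\qquad\rho\ge\rho_0>1,
$$
where $\rho_0$ depends only on $\beta$ and $h_0$. Define
$$
I_s(\sigma)=\int_{\mathbb R^d}|\hat\sigma(\xi)|^2\,|\xi|^{-2s-d}\,d\xi.
$$

**Lemma 3.5.** *Under (4), there is $s\in[\frac13,M^{1/4}+d]$, which can be chosen to depend on $k$ alone, with the following property. Let $m\ge3s+1$ be an integer. Let $\sigma=\sum_{j=1}^N(\delta_{a_j}-\delta_{b_j})$, with $N\le M'$, annihilate all polynomials of degree less than $m$. Then*
$$
I_s(A_\#\sigma)\le L^2I_s(\sigma).
$$

*Proof. Step 1: The exponent.* Let $s_0$ be the supremum of those $t$ for which $\chi\Phi\in H^t$ for some smooth cutoff $\chi$ that is supported in the interior of $X$ and equals one near $0$. Lemmas 3.3 and 3.4 give $\frac13\le s_0\le M^{1/4}+d$.

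Put $t=s_0-\frac1{12}$, and choose such a cutoff $\chi_1$ with $\Theta_1=\chi_1\Phi\in H^t$. Take $\eta>0$ with $z_0+2\eta<1$ and $\chi_1=1$ on $\{|x|\le2\eta\}$. Let $\chi\ge0$ be another such cutoff, supported in $\{|x|<\eta\}$. Set
$$
\Theta=\chi\Phi=\chi\Theta_1,\qquad s=\sup\{t':\Theta\in H^{t'}\}.
$$
Then
$$
\tfrac13\le s\le s_0,\qquad\tfrac14\le t\le s\le m/3,\qquad t+\tfrac14\ge s+\tfrac16.\tag{11}
$$

For a signed measure $\nu$, put $(\nu\star\Theta)(a)=\int\Theta(a+x)\,d\nu(x)$. Let $F_\nu(u)$ be the mean of $|\hat\nu|^2$ over the sphere of radius $u$. Averaging over orthogonal matrices $Q$, define the translation-invariant seminorm
$$
\mathcal N(\nu)^2=\int\|(Q_\#\nu)\star\Theta\|_{L^2}^2\,dQ=\int F_\nu(|\xi|)\,\|\mathcal F\Theta(\xi)\|^2\,d\xi.
$$
In the rest of this proof, constants implied by $\lesssim$ and $O(\cdot)$ may depend on $k,M,m,\sigma$. They are uniform in $Q$, in $\xi$ and in the small scale $\lambda$.

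*Step 2: Using the dynamics.* Let $\mu^+$ and $\mu^-$ arise from $\mu$ by moving $N$ central agents to the points $\lambda a_j$ and $\lambda b_j$, respectively. Write $T^\pm=T_{\mu^\pm}$. Since $M(\mu^+-\mu^-)=\sigma_\lambda$, Taylor's theorem gives $\sup_X|T^+-T^-|\lesssim\lambda^m$.

With $\tau=T^+_\#\sigma_\lambda$, we have
$$
M\big(f(\mu^+)-f(\mu^-)\big)=\tau+M\big(T^+_\#\mu^--T^-_\#\mu^-\big).
$$
By Lemma 3.3, the last term has embedding norm $O(\lambda^{m/3})$. This remains true after any rigid motion $x\mapsto a+Qx$ with $|a|\le\eta$. Apply the Lipschitz inequality to the moved configurations, multiply by $\chi(a)$, and take $L^2$ norms in $a$. We get
$$
\|\chi\cdot(Q_\#\tau\star\Theta_1)\|_{L^2}\le L\,\|\chi\cdot(Q_\#\sigma_\lambda\star\Theta_1)\|_{L^2}+O(\lambda^{m/3}).\tag{12}
$$

Let $\tilde\tau$ be the image of $\sigma_\lambda$ under $x\mapsto T^+(0)+Ax$. Since $\|T^+-T_\mu\|_{C^1}\lesssim\lambda$, this affine map differs from $T^+$ by $O(\lambda^2)$ on the support of $\sigma_\lambda$. Each measure $\nu\in\{\sigma_\lambda,\tau,\tilde\tau\}$, and each of its images under $Q$, has bounded total variation and is supported within $O(\lambda)$ of $0$. It also satisfies
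$$
\Big|\int g\,d\nu\Big|\lesssim\lambda^m\|g\|_{C^m(X)}.\tag{13}
$$

*Step 3: Two error estimates.* For these measures, (11) and (13) give
$$
|\nabla\hat\nu(\xi)|\lesssim\min\{\lambda,(\lambda\langle\xi\rangle)^m\}\le\lambda^{1-t/m}(\lambda\langle\xi\rangle)^t\le\lambda^{t+1/4}\langle\xi\rangle^t.
$$
Hence $|\hat\nu(\xi)-\hat\nu(\zeta)|\lesssim\lambda^{t+1/4}\langle\xi-\zeta\rangle^{t+1}\langle\zeta\rangle^t$. The Fourier transform of $\nu\star\Theta-\chi\cdot(\nu\star\Theta_1)$ is a constant multiple of
$$
\int\mathcal F\chi(\xi-\zeta)\,\big(\hat\nu(\xi)-\hat\nu(\zeta)\big)\,\mathcal F\Theta_1(\zeta)\,d\zeta.
$$
By Young's inequality and $\Theta_1\in H^t$, its $L^2$ norm is $O(\lambda^{t+1/4})$.

Next, with $u=\lambda\langle\xi\rangle$,
$$
|\hat\tau(\xi)-\hat{\tilde\tau}(\xi)|\lesssim\min\{1,\lambda u,u^m\}\le\lambda^{1/4}u^t.
$$
For the last inequality, bound the minimum by $(\lambda u)^{1/4}$ if $u\ge1$, and by $(\lambda u)^{1/4}u^{3m/4}$ if $u\le1$. It follows that $\mathcal N(\tau-\tilde\tau)\lesssim\lambda^{t+1/4}$.

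Write $\sigma'=A_\#\sigma$, so that $\tilde\tau$ is a translate of $\sigma'_\lambda$. The two estimates turn (12) into
$$
\mathcal N(\sigma'_\lambda)\le L\,\mathcal N(\sigma_\lambda)+O(\lambda^{s+1/6}).
$$
The left side is bounded for all $\lambda>0$. Consequently, for every $L'>L$ there is a finite $C'$ such that
$$
\mathcal N(\sigma'_\lambda)^2\le L'^2\,\mathcal N(\sigma_\lambda)^2+C'\min\{1,\lambda^{2s+1/3}\}\qquad(\lambda>0).\tag{14}
$$

*Step 4: Averaging over scales.* For $0<\kappa<\frac16$ and $R>0$, set
$$
\varphi_R(y)=\min\{y^{2s+\kappa},Ry^{2s-\kappa}\},\qquad V_R=\int\varphi_R(|\xi|)\,\|\mathcal F\Theta(\xi)\|^2\,d\xi.
$$
By the definition of $s$, each $V_R$ is finite and $V_R\to\infty$ as $R\to\infty$.

The ratio $\varphi_R(y/u)/\varphi_R(y)$ lies between $u^{-2s}e^{-\kappa|\log u|}$ and $u^{-2s}e^{\kappa|\log u|}$. Substituting $u=\lambda|\xi|$ therefore gives, for $\nu\in\{\sigma,\sigma'\}$,
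$$
V_R\,I^-(\nu)\le\int_0^\infty\mathcal N(\nu_\lambda)^2\,\varphi_R(1/\lambda)\,\frac{d\lambda}\lambda\le V_R\,I^+(\nu),
$$
where
$$
I^\pm(\nu)=\int_0^\infty F_\nu(u)\,u^{-2s}e^{\pm\kappa|\log u|}\,\frac{du}u.
$$
These integrals are finite, since $F_\nu(u)\lesssim\min\{1,u^{2m}\}$.

Integrate (14) against $\varphi_R(1/\lambda)\,d\lambda/\lambda$. The error term stays bounded as $R\to\infty$, because $\varphi_R(1/\lambda)\le\lambda^{-2s-\kappa}$. Dividing by $V_R$ and letting $R\to\infty$ gives $I^-(\sigma')\le L'^2I^+(\sigma)$. Finally let $\kappa\to0$ and $L'\to L$. ∎

### D. Stacking perturbations

*Proof (of Theorem 3.1).* Take $s$ from Lemma 3.5, and put
$$
m=\lceil3s\rceil+d,\qquad n=\lfloor M'/m\rfloor.
$$
Then $m\le(3d+6)s$ and $n\ge cM/(1+s)$. On the first axis, define
$$
\sigma^0=\sum_{j=0}^{2m-1}(-1)^j\delta_{\cos(j\pi/m)}.
$$
Expanding powers of the cosine shows that its moments of order below $m$ vanish and that its $m$th moment is $m2^{2-m}$. It is supported on $m+1$ points, so it is $m2^{2-m}$ times a divided difference. By the Hermite–Genocchi formula [17], there is a probability measure $\nu_m$ on $[-1,1]$ with
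$$
\int g\,d\sigma^0=\frac{m2^{2-m}}{m!}\int g^{(m)}\,d\nu_m.\tag{15}
$$

Let $\sigma$ be the sum of $n$ translates of $\sigma^0$ by independent Gaussian vectors $y_j\in e_1^\perp$ with mean zero and covariance $R^2I_{d-1}$. Lemma 3.5 applies to every realization. Writing $\xi=(\xi_1,\xi')$, we have
$$
\mathbb E\Big|\sum_je^{iy_j\cdot\xi'}\Big|^2=n+n(n-1)e^{-R^2|\xi'|^2}.
$$
Now regard $\xi$ as a random vector with density proportional to $|\hat\sigma^0(\xi_1)|^2|\xi|^{-2s-d}$, and put $\Gamma(R)=\mathbb E\,e^{-R^2|\xi'|^2}$. Then
$$
\mathbb E\,I_s(\sigma)=n\,I_s(\sigma^0)\,\big(1+(n-1)\Gamma(R)\big).
$$

The matrix $A$ multiplies the vectors $y_j$ by $\epsilon/\rho$ and then dilates everything by $\rho$. The dilation multiplies $I_s$ by $\rho^{2s}$. Since $\Gamma$ is decreasing, Lemma 3.5 gives
$$
L^2\ge\rho_0^{2s}\,\frac{1+(n-1)\Gamma(\epsilon R)}{1+(n-1)\Gamma(R)}\qquad(R>0).\tag{16}
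$$

It remains to estimate $\Gamma$ with losses that are polynomial in $s$. We have $\xi'=|\xi_1|U$, where $\xi_1$ and $U\in\mathbb R^{d-1}$ are independent. Their densities are proportional to
$$
g_1(y)=|y|^{2m-2s-1}|\hat\nu_m(y)|^2\qquad\text{and}\qquad(1+|u|^2)^{-s-d/2}.
$$
For $|y|\le1$ we have $\frac12\le|\hat\nu_m(y)|\le1$, so $\int g_1\ge1/(4m)$. From (15) and $|\hat\sigma^0|\le2m$ we get $|y|^m|\hat\nu_m(y)|\le(2m)^m$. Hence
$$
\mathbb E|\xi_1|^{1-d}\le1+8m,\qquad\mathbb P(|\xi_1|>y)\le12m\,(2m)^{2m}y^{-2s}.
$$
The last bound equals $\frac14$ at some $y\le C(1+s)^C$, because $m/s$ is bounded.

The density of $U$ is at most $C(1+s)^{(d-1)/2}$. Also $\mathbb P(|U|>C)\le\frac14$, since $|U|$ decreases stochastically with $s$. It follows that $\xi'$ has a density bounded by $C(1+s)^C$. By dominated convergence, this density is continuous and positive at $0$.

We can therefore choose $K\in[1,C(1+s)^C]$ with $\mathbb P(|\xi'|\le K)\ge\frac12$ and
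$$
\Gamma(1/K)\ge\frac1{2e},\qquad\Gamma(R)\le(K/R)^{d-1}.
$$
Furthermore, $R^{d-1}\Gamma(R)$ has a positive finite limit as $R\to\infty$.

In (16), choose $R=1/(K\epsilon)$, or let $R\to\infty$ if $\epsilon=0$. This gives
$$
L^2\ge\frac{\rho_0^{2s}}{4eK^{2d-2}}\min\{n,\epsilon^{1-d}\}\ge c\,\frac{\rho_0^{2s}}{(1+s)^C}\min\{M,\epsilon^{1-d}\}.
$$
Since $\rho_0>1$, the factor involving $s$ is bounded below. This proves (2).

For (3), it suffices to consider those $M$ for which (4) holds. For fixed $k$, the exponent $s$ and the function $\Gamma$ do not depend on $M$. Let $M\to\infty$ in (16), and then $R\to\infty$. The quotient $\Gamma(\epsilon R)/\Gamma(R)$ tends to $\epsilon^{1-d}$, which proves (3). ∎

## IV. Matching Upper Bounds

### A. Smooth control systems

We first show that smooth interaction laws never need more than $\sqrt M$.

**Theorem 4.1.** *Let $U$ be a compact subset of a Euclidean space. Let $F$ and $K$ be $C^2$ maps between Euclidean spaces such that*
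$$
T_{\mu,u}(x)=F\Big(x,\int K(x,y)\,d\mu(y),u\Big)
$$
*lies in $X$ for all $x\in X$, $\mu\in\mathcal P(X)$ and $u\in U$. Put $f(\mu,u)=(T_{\mu,u})_\#\mu$. There is $C$, independent of $M$, such that for all $\mu,\nu\in\mathcal E_M(X)$ and $u,u'\in U$,*
$$
\gamma_*(f(\mu,u),f(\nu,u'))\le C\big(\sqrt M\,\gamma_*(\mu,\nu)+|u-u'|\big).
$$
*For any fixed control sequence, the $N$-step transition map has Lipschitz constant at most $C^N\sqrt M$.*

Thus the factor $\sqrt M$ is lost only once along a trajectory. The proof rests on an interpolation lemma that needs no separation of the points.

**Lemma 4.2.** *Let $E\subset X$ be finite and nonempty, and let $\|g\|_{C^{1,1/2}(X)}\le1$. There is $\tilde g\in H^\ell$ with $\tilde g=g$ on $E$ and $\|\tilde g\|_{H^\ell}\le C_d\sqrt{|E|}$.*

*Proof.* Choose $E_0\subset E_1\subset\cdots$, where $E_n$ is a maximal $2^{-n}$-separated subset of $E$. Put $E_n=\emptyset$ for $n<0$. Let $\phi_{n,i}=\phi(2^n\cdot-i)$, $i\in\mathbb Z^d$, be a partition of unity with $\phi$ smooth and compactly supported. Let $p_{n,i}\in E_n$ be nearest to $2^{-n}i$, and let $P_{n,i}$ be the first-order Taylor polynomial of $g$ at $p_{n,i}$.

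Define $u_{-1}=\sum_i\phi_{0,i}P_{0,i}$, summing over those $i$ for which $\phi_{0,i}$ does not vanish identically on $E$. Then $\|u_{-1}\|_{H^\ell}\le C$. For $n\ge0$, define
$$
u_n=\sum_{(i,j)}\phi_{n,i}\,\phi_{n+1,j}\,(P_{n+1,j}-P_{n,i}).
$$
Here we keep only the pairs for which $p_{n,i}\ne p_{n+1,j}$ and $\phi_{n,i}\phi_{n+1,j}$ does not vanish identically on $E$. Let $b_n$ be their number.

On $E$, the partial sums of $\tilde g=\sum_{n\ge-1}u_n$ telescope to $\sum_i\phi_{n,i}P_{n,i}$. For large $n$, this equals $g$ on $E$.

For a retained pair, the two base points are distinct, belong to $E_{n+1}$, and lie within $C2^{-n}$ of the support of the term. So they cannot both belong to $E_{n-n_0}$, where $n_0$ depends only on $d$. Each point is a base point of at most $C$ retained pairs at level $n$. Hence
$$
b_n\le C\,|E_{n+1}\setminus E_{n-n_0}|,\qquad\sum_nb_n\le C|E|.
$$

By Taylor's theorem, the derivatives of order $l$ of each term are bounded by $C_l2^{n(l-3/2)}$. The supports at each level have bounded overlap. Since $2\ell=d+3$ is an integer, we obtain
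$$
\|u_n\|_{L^2}\le C\sqrt{b_n}\,2^{-n\ell},\qquad\|u_n\|_{H^{2\ell}}\le C\sqrt{b_n}\,2^{n\ell}.
$$
For $0\le n\le n'$, this gives
$$
|\langle u_n,u_{n'}\rangle_{H^\ell}|\le\|u_n\|_{H^{2\ell}}\|u_{n'}\|_{L^2}\le C\sqrt{b_nb_{n'}}\,2^{-(n'-n)\ell}.
$$
Summation yields $\|\tilde g\|_{H^\ell}^2\le C|E|$. ∎

*Proof (of Theorem 4.1).* Let $\zeta(\mu,\nu)$ be the supremum of $\int g\,d(\mu-\nu)$ over the unit ball of $C^{1,1/2}(X)$. The Sobolev embedding and Lemma 4.2 give
$$
c\,\gamma_*\le\zeta\le C\sqrt M\,\gamma_*\qquad\text{on }\mathcal E_M(X).\tag{17}
$$
We use the decomposition
$$
\int g\,d\big(f(\mu,u)-f(\nu,u')\big)=\int g\circ T_{\mu,u}\,d(\mu-\nu)+\int\big(g\circ T_{\mu,u}-g\circ T_{\nu,u'}\big)\,d\nu.\tag{18}
$$
The maps $T_{\mu,u}$ are bounded in $C^2$, so composition with them is uniformly bounded on $C^{1,1/2}(X)$. The functions $K(x,\cdot)$ are bounded in $C^{1,1/2}(X)$, so
$$
\sup_X|T_{\mu,u}-T_{\nu,u'}|\le C\big(\zeta(\mu,\nu)+|u-u'|\big).
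$$
By (18), $f$ is Lipschitz with respect to $\zeta$ and $u$, uniformly in $M$. Apply (17) once, after one step or after $N$ steps. ∎

### B. The consensus model

**Theorem 4.3.** *Consider model (1) with $d\ge1$, $\beta>0$ and $h\in(0,1]$.*

1. *There is $C=C(d,\beta)$ with $L_M(k_*)\le C\min\{\sqrt M,(1-h)^{-(d-1)/2}\}$. For $d=1$, the minimum is understood to be $1$.*
2. *If $\beta<1$, there is a continuous admissible kernel with $\sup_ML_M(k)<\infty$, also for $h=1$.*

*Proof.* 1) The bound $C\sqrt M$ follows from Theorem 4.1, whose proof is uniform in $h$. For the other bound, let $\epsilon>0$ and $\|g\|_{H^\ell}\le1$.

After multiplication by a cutoff equal to one on $X$, the functions $y\mapsto\psi(x-y)$ and $y\mapsto\psi(x-y)y$ are bounded in $H^\ell$, uniformly in $x\in X$. So the second term of (18) is at most $C\gamma_*(\mu,\nu)$.

For the first term, write $T=T_\mu$. Let $\Sigma(x)$ be the covariance of the probability measure proportional to $\psi(x-y)\,d\mu(y)$. Then $DT=\epsilon I+h\beta\Sigma$. Hence $T$ is injective on $\mathbb R^d$ and
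$$
\det DT\ge\epsilon^{d-1}\|DT\|.
$$
For $j\ge2$, the derivative $D^jT$ is $h\beta^j$ times a cumulant of order $j+1$ of that measure. Such a cumulant is a polynomial without constant term in central moments of order at least two. Each of these moments is at most $C_j\operatorname{tr}\Sigma$ in modulus. Thus $\|D^jT\|\le C_j\|DT\|\le C_j'$.

The chain rule now gives, for $1\le|\alpha|\le l$,
$$
|\partial^\alpha(g\circ T)|^2\le C\epsilon^{1-d}\det DT\sum_{|\alpha'|\le l}|\partial^{\alpha'}g|^2\circ T.
$$
Let $\chi_0$ be a cutoff equal to one on $X$. Change variables, and bound the undifferentiated term by $\|g\|_\infty$. This shows that $g\mapsto\chi_0\cdot(g\circ T)$ has norm at most $C\epsilon^{-(d-1)/2}$ on $H^l$ for every integer $l>d/2$.

Interpolation between $\lfloor\ell\rfloor$ and $\lceil\ell\rceil$ gives the same bound on $H^\ell$. This bounds the first term of (18). The case $d=1$, $h=1$ follows by letting $h\uparrow1$.

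2) We have
$$
Y_\mu(z)=\frac{\int e^{\beta z\cdot y}\psi(y)\,y\,d\mu(y)}{\int e^{\beta z\cdot y}\psi(y)\,d\mu(y)}.
$$
For $z\in\mathbb C^d$ with $|\operatorname{Im}z|<1$, this is holomorphic and bounded by $1/\cos1$. At real points, $\|DY_\mu\|=\beta\|\Sigma\|\le\beta$. By Cauchy's estimates, there are $\eta>0$ and $\beta'<1$, independent of $\mu$, with $\|DY_\mu\|\le\beta'$ on
$$
\Omega=\{z\in\mathbb C^d:\operatorname{dist}(z,X)<\eta\}.
$$
So every $T_\mu$ maps $\Omega$ into the compact subset $\{\operatorname{dist}(z,X)\le(\epsilon+h\beta')\eta\}$.

Take the real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real on $X$. It is an RKHS on $X$ with continuous kernel. It contains the real polynomials, so the kernel is characteristic.

Its norm controls values and first derivatives on compact subsets of $\Omega$. Therefore composition with $T_\mu$ is uniformly bounded. The functions $\psi(x-\cdot)$ and $y\mapsto\psi(x-y)y$ extend to entire functions with uniformly bounded norms. Both terms of (18) are thus at most $C\gamma_k(\mu,\nu)$ for $\|g\|_k\le1$. ∎

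### C. Wasserstein-Lipschitz systems

Without smoothness, the exponent $1/2$ still suffices if the kernel may depend on $M$.

**Proposition 4.4.** *For each $M\ge8$ there is a continuous admissible kernel $k_M$ with the following property. If $f:\mathcal E_M(X)\to\mathcal E_M(X)$ is $\Lambda$-Lipschitz in $W_1$, with $\Lambda\ge1$, then*
$$
L_M(k_M)\le C_d\sqrt{\Lambda M\log M}.
$$

*Proof.* Put $\theta=1-1/\log M\in[\frac12,1)$. Shift the dyadic grids by one uniform random vector in $[0,1)^d$, and let $\mathcal D_n$ consist of the cubes of side $2^{-n}$. The continuous kernel
$$
k_M(x,y)=\sum_{n\ge0}2^{-n\theta}\prod_{i=1}^d\big(1-2^n|x_i-y_i|\big)_+
$$
satisfies, for $\sigma=\mu-\nu$,
$$
\gamma_{k_M}(\mu,\nu)^2=\mathbb E\sum_n2^{-n\theta}\sum_{Q\in\mathcal D_n}\sigma(Q)^2.
$$
Dyadic cubes determine a measure, so $k_M$ is characteristic.

Let $\mu,\nu\in\mathcal E_M(X)$, and let $S$ be the same expression with $|\sigma(Q)|$ in place of $\sigma(Q)^2$. Since $|\sigma(Q)|\in\{0\}\cup[1/M,1]$, we have $S/M\le\gamma_{k_M}^2\le S$.

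Let $W^{(\theta)}$ be the optimal transport cost for $|x-y|^\theta$. Matching mass within cubes, from fine to coarse, gives $W^{(\theta)}\le CS$. Two points are separated by $\mathcal D_n$ with probability at most $\min\{1,\sqrt d\,2^n|x-y|\}$. Summing over $n$ gives $S\le CW^{(\theta)}/(1-\theta)$.

An optimal coupling can be taken to be a permutation. Subadditivity and concavity of $t^\theta$ then give $M^{\theta-1}W_1^\theta\le W^{(\theta)}\le W_1^\theta$, and $M^{\theta-1}=1/e$. Altogether,
$$
\frac cM\,W_1^\theta\le\gamma_{k_M}^2\le C\log M\;W_1^\theta\qquad\text{on }\mathcal E_M(X).
$$
Apply the upper estimate to the outputs of $f$ and the lower estimate to its inputs. ∎

## V. Conclusion

For the consensus model (1) with $d\ge2$, $\beta>1$, $h\in[h_0,1]$ and large $M$, Theorems 3.1 and 4.3 give
$$
\inf_{k\text{ admissible}}L_M(k)\asymp\min\{\sqrt M,\,(1-h)^{-(d-1)/2}\},
$$
with constants depending only on $d,\beta,h_0$. Thus the Lipschitz hypothesis of [1] follows neither from Wasserstein stability nor from analyticity, however the kernel is chosen. For smooth interaction laws on the ball, the worst-case loss has exact order $\sqrt M$. Damping the consensus model restores a uniform constant, but that constant is exponential in the dimension.

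We have not settled the borderline case $\beta=1$, nor whether the logarithm in Proposition 4.4 can be removed.
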